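# The Optimal Robustness of Policy Gradient against Strong Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how good a policy can be learned when an adaptive adversary rewrites the rewards and transitions of an $\epsilon$-fraction of the episodes. The setting is that of Zhang, Chen, Zhu and Sun (2021): linear $Q$ functions, an exploratory reset distribution, and rewards of finite variance. They proved a dimension-free optimality gap of $\tilde O(\epsilon^{1/4})$ and a lower bound of $\Omega(\epsilon)$. We first show that the optimal gap is $\Theta(\sqrt\epsilon)$, and attain it in polynomial time. Next, we show that the optimal gap is $\Theta(\epsilon^{1-1/p})$ when the clean rewards have $p\ge2$ moments. Finally, for bounded clean rewards, $A$ actions and discount factor $\gamma>1/A$, the optimal gap is
$$\epsilon\,\exp\sqrt{2\ln(\gamma A)\ln(1/\epsilon)}$$
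up to logarithmic factors. Thus $\epsilon^{1-o(1)}$ is achievable, while $\epsilon\cdot\mathrm{polylog}(1/\epsilon)$ is not. All our algorithms tolerate unbounded corruption, do not need to know $\epsilon$, and use a polynomial number of episodes that is independent of the dimension.

## 1 Introduction

A reinforcement learning (RL) agent that learns from users or sensors must expect some of its episodes to be falsified. If these form a constant fraction $\epsilon$ of the data, more data cannot remove their effect, and an optimality gap remains. With a rich feature representation, a bound on this gap is most useful when it does not grow with the feature dimension $d$.

Zhang et al. (2021) obtained such a bound. Their Filtered Policy Gradient (FPG) algorithm combines natural policy gradient (NPG) with robust regression and returns an $\tilde O(\epsilon^{1/4})$-optimal policy. Three issues remain.

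1. **The rate.** Their lower bound is $\Omega(\epsilon)$, and they leave the information-theoretic rate as an open problem.
2. **The parameter norm.** Their gap grows with the norm $W$ of the value parameters, which can itself grow with $d$.
3. **Light tails.** Their best guarantee, even when all clean and corrupted rewards are bounded, is $\tilde O(\sqrt\epsilon)$. The coverage assumption compares second moments, and contamination can force a mean squared error of order $\epsilon$. An analysis through mean squared error therefore stops at $\sqrt\epsilon$.

This paper settles all three. The table shows the dimension-free gap as $\epsilon\to0$ with the other parameters fixed. Here $b=\max\{1,\gamma A\}$.

| Clean rewards | Upper bound of Zhang et al. (2021) | Optimal gap (this paper) |
|---|---|---|
| finite variance | $\tilde O(\epsilon^{1/4})$ | $\Theta(\epsilon^{1/2})$, in polynomial time |
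| $p>2$ moments | $\tilde O(\epsilon^{1/4})$ | $\Theta(\epsilon^{1-1/p})$ |
| in $[0,1]$ | $\tilde O(\epsilon^{1/2})$, for bounded corruption | $\tilde\Theta\big(\epsilon\, e^{\sqrt{2\ln b\,\ln(1/\epsilon)}}\big)$ |

The last two rows rest on a structural fact (Lemma 5.1). If the reset distribution covers the optimal policy in feature covariance, then a uniformly random walk covers it in a much stronger sense. On the states where actions matter, the density ratio has dimension-free moments of every order, and its $L_p$ norm grows at most like $b^{p/2}$. Our lower bound shows that this growth determines the rate. The algorithms for these two rows are sample-efficient, but we do not claim that they run in polynomial time.

## 2 Related Work

**Policy gradient with a reset distribution.** Kakade and Langford (2002) introduced exploratory resets. Agarwal et al. (2021) analyzed NPG under a relative condition number, building on the per-state regret argument of Even-Dar et al. (2009). The closest work to ours is Zhang et al. (2021), from which we take the contamination model, the assumptions, and the plan of running NPG with a robust critic. We know of no later improvement of their dimension-free rates under these assumptions.

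**Corruption-robust exploration.** Lykouris et al. (2021), Wei et al. (2022) and Ye et al. (2023a) bound regret without a reset distribution. In the best of these bounds, the corruption budget is multiplied by a polynomial in $d$ or in an eluder dimension. The resulting gaps, of order $\mathrm{poly}(d)\,\epsilon$, are incomparable with ours. Maity and Mitra (2026) treat tabular $Q$-learning with corruption and heavy tails.

**Corruption-robust offline RL.** For linear MDPs, Zhang et al. (2022) prove an $\Omega(d\epsilon)$ lower bound and, under a relative condition number $\kappa$, an upper bound of order $\mathrm{poly}(d)\sqrt{\kappa\epsilon}$. Ye et al. (2023b) study general function classes. Our rates below $\sqrt\epsilon$ use the learner's ability to collect data away from the reset distribution.

**Structure of linear $Q$ functions.** Weisz et al. (2023) showed that a finite-horizon MDP with linear $Q$ functions becomes a linear MDP after one skips the states where actions hardly matter. Lemma D.1 is an exact, discounted version of their observation. The second-moment step of Lemma 5.1 is the "one step back" argument from low-rank MDPs (Agarwal et al., 2020; Uehara et al., 2022). The recursion that gives all higher moments is, to our knowledge, new.

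**Robust statistics.** The rate $\epsilon^{1-1/p}$ is classical for estimating one mean. Sharp regression guarantees usually require hypercontractive covariates (Bakshi and Prasad, 2021) or uncorrupted ones (Chen et al., 2021; Diakonikolas et al., 2026). Our first critic adapts spectral reweighting (Charikar et al., 2017; Diakonikolas et al., 2019). Our second follows the tradition of estimation by bounded pairwise tests (Birgé, 2006; Audibert and Catoni, 2011; Baraud, 2021).

## 3 Problem Definitions

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$ with $A=|\mathcal A|\ge2$ actions and $\gamma\in(0,1)$. The state space is finite or countable; only Section 5 uses this. Put
$$H=\frac1{1-\gamma},\qquad b=\max\{1,\gamma A\}.$$
Let $V^\pi$ and $Q^\pi$ be the discounted value functions, and let $\pi^*$ be a stationary optimal policy. Its occupancy measure
$$m^*(s)=\sum_{t\ge0}\gamma^t\Pr\nolimits^{\pi^*}_{\mu_0}(s_t=s)$$
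has total mass $H$.

The learner runs $K$ episodes, where $K$ is fixed in advance. It starts each episode from $s_0\sim\mu_0$ or from a reset distribution $(s_0,a_0)\sim\nu$, and may stop it at any time. It then outputs a policy or a mixture of policies $\hat\pi$. We write $\mathrm{Gap}=\mathbb E[V^*(\mu_0)-V^{\hat\pi}(\mu_0)]$.

**Assumption 3.1 (Linear $Q$ function).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that every stationary policy satisfies $Q^\pi=\phi^\top w^\pi$ for some $\|w^\pi\|\le W$.

**Assumption 3.2 (Relative condition number).** Let $d^*(s,a)=m^*(s)/(HA)$. For some $\kappa\ge1$, we have $\mathbb E_{d^*}[\phi\phi^\top]\preceq\kappa\,\mathbb E_\nu[\phi\phi^\top]$.

**Assumption 3.3 (Moments of order $p\ge2$).** For all $(s,a)$, we have $\mathbb E\,r(s,a)\in[0,1]$ and $\mathbb E|r(s,a)-\mathbb E\,r(s,a)|^p\le\sigma^p$, where $\sigma>0$.

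With $p=2$, these are the assumptions of Zhang et al. (2021).

**Notation.** We write $\mathrm{clip}_I$ for the projection onto an interval $I$, and $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$. In all formal statements, $O(\cdot)$ hides only absolute constants. The set of *decision states* is
$$D=\{s:\ Q^\pi(s,\cdot)\text{ is nonconstant for some stationary }\pi\}.$$
It appears only in the analysis.

### 3.1 The Contamination Model

**Definition 3.1 ($\epsilon$-contamination; Zhang et al., 2021).** The adversary knows the MDP, the algorithm and the history. After seeing $(s_t,a_t,r_t,s_{t+1})$, it may substitute any real reward and any next state. It may intervene in at most $\epsilon K$ episodes.

The analysis of FPG also lets the adversary choose the state-action pair returned by the sampler. To cover this, we call an adversary *hijacking* if it may replace the entire record of a corrupted episode, including the initial pair. Our upper bounds treat both adversaries. Our lower bound needs only an adversary that erases rewards.

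**Theorem 3.1 (Lower bound).** Fix $A$, $\gamma$, $\kappa\ge1$, $W\ge\sqrt H$ and $0<\epsilon\le\min\{1,4/A\}$. For every algorithm and every $K$, each of the following bounds holds on some instance satisfying Assumptions 3.1 and 3.2.

(a) For any $p\ge2$, $\sigma>0$, and integer $j\ge0$ with $A^j\le\kappa$ and $A^{j+1}\epsilon\le4$, the instance satisfies Assumption 3.3 and
$$\mathrm{Gap}\ge\frac{\gamma^j}4\min\Big\{1,\ \sigma\big(A^{j+1}\epsilon/4\big)^{1-1/p}\Big\}.$$

(b) The rewards lie in $\{0,1\}$ and $\mathrm{Gap}\ge A\epsilon/16$.

(c) If $b>1$, the rewards lie in $\{0,1\}$ and
$$\mathrm{Gap}\ge\frac{\epsilon\,\exp\sqrt{2\ln b\,\ln(1/\epsilon)}}{16A^2\big(2+\sqrt{2\ln(4/\epsilon)/\ln b}\big)}.$$

The idea behind (c) is to hide a reward at one leaf of an $A$-ary tree of depth $k$. A trajectory survives level $h$ with probability roughly $b^{-h}$, and the features at that level shrink by the same factor. Assumption 3.2 is quadratic in the features, so $\nu$ can cover every branch while putting very little mass on each. Resets then do not help to find the leaf. The adversary can conceal a value of about $b^k\epsilon$ as long as the total survival probability, roughly $b^{-k^2/2}$, stays above $\epsilon$. The instance has dimension $\epsilon^{-o(1)}$.

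### 3.2 Background on NPG

Both upper bounds use the following form of NPG. Its resolution parameter $\epsilon_0\in(0,1)$ sets the sample size and need not be related to $\epsilon$. Throughout,
$$\bar\epsilon=\max\{\epsilon,\epsilon_0\}.$$

> **Algorithm 1: NPG with a robust critic**
>
> **Input:** a sampling distribution $\mu$, a scale $B\ge2H$, a critic, and $\epsilon_0$.
>
> Set $R=\max\{1,W/B\}$, $n=\lceil R^8\epsilon_0^{-4}\rceil$, $T=\lceil\epsilon_0^{-2}\ln A\rceil$ and $\eta=H^{-1}\sqrt{8\ln A/T}$. Let $\pi_1$ be uniform. For $t=1,\dots,T$:
>
> 1. In each of $n$ episodes, draw $(s_i,a_i)\sim\mu$. Play $a_i$ and then follow $\pi_t$, stopping after each reward with probability $1-\gamma$. Let $\widehat Q_i$ be the sum of these rewards.
> 2. Run the critic on $(x_i,y_i)=(\phi(s_i,a_i),\widehat Q_i/B)$ to obtain $w_t$.
> 3. Set $F_t=\mathrm{clip}_{[0,H]}(B\phi^\top w_t)$ and $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\eta F_t(s,a)}$.
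>
> **Return** the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

The number of episodes is $nT=O\big((1+W)^8\epsilon_0^{-6}\ln A\big)$. We use a variant of the standard NPG regret lemma in which only decision states are charged.

**Lemma 3.1 (NPG regret).** On every run of Algorithm 1,
$$V^*(\mu_0)-V^{\hat\pi}(\mu_0)\le H^2\epsilon_0+\frac2T\sum_{t=1}^T\sum_{s\in D}m^*(s)\max_a|F_t(s,a)-Q^{\pi_t}(s,a)|.$$

Each iteration poses the following problem to the critic.

**Definition 3.2 (Contaminated sample of order $p$).** Let $R\ge1$. The clean pairs $(x_i^\circ,y_i^\circ)_{i\le n}$ are i.i.d. with
$$\mathbb E[y\mid x]=x^\top w^*,\qquad \|w^*\|\le R,\qquad \mathbb E[|y|^p\mid x]\le2^{-p}.$$
The observed pairs $(x_i,y_i)$ equal the clean pairs outside an arbitrary, data-dependent set $\mathcal C$. Every clean or observed covariate satisfies $\|x\|\le1$ and $|x^\top w^*|\le1/2$. We write $\hat\epsilon=|\mathcal C|/n$, $f_w(x)=\mathrm{clip}_{[-1/2,1/2]}(x^\top w)$ and $f^*=f_{w^*}$.

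The condition on observed covariates holds because a forged state is still a state of the MDP. The critic is not told $\hat\epsilon$, which the adversary can vary between iterations.

## 4 Optimal Robustness under Finite Variance in Polynomial Time

Our first critic shrinks the labels until, in every direction, their second moment is controlled by that of the covariates. It then solves a constrained least squares problem.

> **Algorithm 2: Label-shrinking critic**
>
> 1. Replace by $0$ every label with $|y_i|>n^{1/4}$.
> 2. Let $\mathcal Z=\{Z\succeq0:\ \operatorname{tr}Z\le4R^2,\ x_i^\top Zx_i\le1\text{ for all }i\}$. Find $c\in[0,1]^n$ minimizing
> $$\Gamma(c)=\frac1n\sum_i(1-c_i)+\max_{Z\in\mathcal Z}\frac1n\sum_i(c_iy_i^2-1)\,x_i^\top Zx_i.$$
> 3. Return a minimizer $\hat w$ of $\frac1n\sum_i(x_i^\top w-c_iy_i)^2$ subject to $\|w\|\le R$ and $|x_i^\top w|\le1/2$ for all $i$.

**Theorem 4.1.** Let Assumptions 3.1–3.3 hold with $p=2$. Run Algorithm 1 with $\mu=\nu$, $B=3H+2\sigma\sqrt H$, and Algorithm 2 as the critic. The expected running time is polynomial in $d,A,H,W$ and $1/\epsilon_0$. Under $\epsilon$-contamination,
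$$\mathrm{Gap}=O\Big(H\big(H+\sigma\sqrt H\big)\sqrt{A\kappa\,\bar\epsilon}\Big).$$
Against a hijacking adversary, the same bound holds with $H+\sigma\sqrt H+W$ in place of $H+\sigma\sqrt H$.

**Remark 4.1 (Comparison with FPG).** The contamination term for FPG is $\tilde O\big(H^2\sqrt{A\kappa(W^2+\sigma W)}\,\epsilon^{1/4}\big)$. Theorem 4.1 doubles the exponent of $\epsilon$ and, under Definition 3.1, removes $W$. Remark 5.2 removes $W$ for hijacking adversaries too. For a target gap $\alpha\in(0,1)$, take $\epsilon_0=\alpha^2/(H^2B^2A\kappa)$. The resulting sample size has no factor of $d$, but has higher degree in $1/\alpha$ than that of FPG.

**Remark 4.2 (Optimality).** Theorem 3.1(a) with $j=0$ shows that $\sqrt\epsilon$ is optimal. Suppose further that $\gamma\ge1/2$, $\kappa=A^j$ with $j\le H$, and $A\kappa\epsilon\le4$. Then the lower bound is $\Omega(\min\{1,\sigma\sqrt{A\kappa\epsilon}\})$. For $\sigma\ge1$, the joint dependence on $\sigma,A,\kappa$ and $\epsilon$ is therefore optimal in this range, up to a factor $O(H^2)$.

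The theorem follows from Lemma 3.1 and the next lemma, in which $\mathbb E_x$ averages over a fresh clean covariate.

**Lemma 4.1 (Robustness of the label-shrinking critic).** On a contaminated sample of order $2$, there is a random variable $\delta\ge0$ with $\mathbb E\delta=O(R^2n^{-1/4})$ such that
$$\mathbb E_x(f_{\hat w}-f^*)^2\le17(\hat\epsilon+\delta),\qquad \mathbb E_x\big(x^\top(\hat w-w^*)\big)^2\le17(\hat\epsilon+\delta)+4R^2\hat\epsilon',$$
where $\hat\epsilon'$ is the fraction of indices with $x_i\ne x_i^\circ$.

The squared error is linear in $\hat\epsilon$, whereas the corresponding bound for FPG is of order $\sqrt{\hat\epsilon}$. The gain comes from bounding the influence of the outliers in terms of the prediction error itself.

## 5 Optimal Robustness under Lighter Tails

To go below $\sqrt\epsilon$, we change both the sampling distribution and the critic. Fix $p\ge2$, and put $q=p/(p-1)$ and $\beta=\max\{\gamma,1-1/p\}$.

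> **Algorithm 3: Random-walk sampler and testing critic**
>
> **Sampler.** With probability $1/2$ start from $\nu$. Otherwise start from $\mu_0$ with a uniform action. Choose all later actions uniformly. At each time $t\ge0$, return $(s_t,a_t)$ with probability $1-\beta$.
>
> **Critic.** Let $\omega=n^{-1/4}$ and $h(z)=\frac12z\max\{|z|,\omega\}^{q-2}$. With $u=h(f_{w'}(x)-f_w(x))$, define
> $$\ell_{w,w'}(x,y)=\mathrm{clip}_{[-1,1]}\big(u\,(y-f_w(x))\big)-|u|^p/p.$$
> Return $\hat w\in\arg\min_{\|w\|\le R}\max_{\|w'\|\le R}\frac1n\sum_i\ell_{w,w'}(x_i,y_i)$.

The walk and the roll-out that follows it form one episode.

**Theorem 5.1.** Let Assumptions 3.1–3.3 hold. Run Algorithm 1 with $B=4pH(1+\sigma)$ and the sampler and critic of Algorithm 3. Under $\epsilon$-contamination, even by a hijacking adversary, every $p'\in[2,p]$ satisfies
$$\mathrm{Gap}=O\Big(p^2H^3(1+\sigma)\;b^{(p'-1)/2}\,\big(A^2\kappa\,\bar\epsilon\big)^{1-1/p'}\Big).$$

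**Corollary 5.1 (Bounded clean rewards).** Let Assumptions 3.1 and 3.2 hold, and let the clean rewards lie in $[0,1]$. With $\sigma=1$ and $p=2+\ln(1/\epsilon_0)$, the same algorithm achieves
$$\mathrm{Gap}=O\Big(p^2H^3A^2\kappa\;\bar\epsilon\,\exp\sqrt{2\ln b\,\ln(1/\bar\epsilon)}\Big).$$

**Remark 5.1 (Optimality).** Fix all parameters except $\epsilon$, and take $\epsilon_0=\epsilon$. Theorem 5.1 with $p'=p$ matches Theorem 3.1(a) up to a constant. Corollary 5.1 matches Theorem 3.1(b) and (c) up to a factor of order $\ln^{5/2}(1/\epsilon)$. So for bounded rewards, a dimension-free gap of $\epsilon\cdot\mathrm{polylog}(1/\epsilon)$ is achievable if and only if $\gamma A\le1$.

**Remark 5.2 (Computation).** The testing critic is a nonconvex program. For $p=2$, Theorem 5.1 also holds with Algorithm 2 as the critic. This gives, in polynomial time, a gap of order $\sqrt\epsilon$ that is free of $W$ even against a hijacking adversary.

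The main ingredient is a comparison of $m^*$ with the occupancy of the random walk,
$$m(s)=\sum_{t\ge0}\beta^t\Pr\nolimits^{\rm unif}_{\mu_0}(s_t=s)+\sum_{t\ge1}\beta^t\Pr\nolimits^{\rm unif}_{\nu}(s_t=s).$$
If $m(s)=0$, then $m^*(s)=0$. Let $\rho=m^*/m$, with $0/0=0$.

**Lemma 5.1 (From feature coverage to state coverage).** Let Assumptions 3.1 and 3.2 hold. For every $p\ge2$ and every $\beta$ with $\max\{\gamma,1-1/p\}\le\beta<1$,
$$\Big(\sum_{s\in D}m(s)\rho(s)^p\Big)^{1/p}\le5H(A\kappa)^{1-1/p}\,b^{(p-1)/2}.$$

The proof studies $\Psi(\lambda)=\sum_{s\in D}(m^*(s)-\lambda m(s))_+$, the mass that $\lambda$ copies of the walk fail to cover. The probability of entering a given set at the next decision state is linear in the features. Assumption 3.2 charges its large values to $\nu$. Its small values pose the same covering problem one step earlier, at a smaller scale. This gives
$$\Psi(\lambda)\le\frac{HA\kappa}{\lambda}\,\Psi(\beta\lambda/b),$$
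so each step back gains one moment.

By Hölder's inequality, it then suffices to control the critic in $L_q$.

**Lemma 5.2 (Robustness of the testing critic).** On a contaminated sample of order $p$, there is a random variable $\delta\ge0$ with $\mathbb E\delta=O(Rn^{-1/4})$ such that $\mathbb E_x|f_{\hat w}-f^*|^q\le24\hat\epsilon+\delta$.

## 6 Discussions

We have identified the dimension-free cost of $\epsilon$-contamination as a function of $\epsilon$. The answer is exact up to constants under any finite moment assumption of order $p\ge2$, and up to logarithms for bounded rewards. Several questions remain.

1. Can a polynomial-time algorithm achieve a dimension-free gap below $\sqrt\epsilon$ when the rewards are bounded?
2. What are the optimal dependence on the horizon and the optimal number of episodes? We have optimized neither.
3. Lemma 5.1 uses exact linearity. How does it degrade under misspecification?
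4. Our results are theoretical. Does a random walk after each reset also improve the robustness of neural policy gradient methods?

# Appendices

- Appendix A proves the lower bound.
- Appendix B collects facts about NPG, roll-outs and uniform convergence.
- Appendix C analyzes the polynomial-time algorithm.
- Appendix D proves the coverage lemma.
- Appendix E proves the upper bounds for lighter tails.

## A Proof of the Lower Bound

Fix $k\ge1$ and numbers $t_1,\dots,t_k,\theta,\Delta\in(0,1]$. Put $P_h=t_1\cdots t_h$, with $P_0=1$. Suppose that
$$(1-\gamma)\sum_{h=1}^k(\gamma A)^{h-1}t_h\le\kappa,\qquad \theta P_k\le\epsilon A^k/4.\tag{1}$$
We build one instance for each word $v^*\in\mathcal A^k$.

**States.** There is a tree state $s_v$ for each word $v$ over $\mathcal A$ with $0\le|v|<k$. There is a reset state $z_v$ for each word with $1\le|v|\le k$. There is also an absorbing sink with zero reward. The distribution $\mu_0$ is concentrated at the root $s_\emptyset$.

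**Dynamics.** To *execute* a word $v$ means the following.

- If $|v|<k$, move to $s_v$.
- If $|v|=k$, move to the sink and toss a hidden coin of bias $\theta$. On heads, we say that $v$ *fires*.

At $z_v$, every action executes $v$. At $s_v$, action $a$ executes $va$ with probability $t_{|v|+1}$, and otherwise leads to the sink. The reward is $\Delta/\theta$ when $v^*$ fires, and $0$ in all other cases.

**Features and resets.** Let the vectors $e_v$, $1\le|v|\le k$, be orthonormal. Set $\phi(z_v,a)=e_v$, $\phi(s_v,a)=t_{|v|+1}e_{va}$, and $\phi=0$ at the sink. For $|v|=h$, the distribution $\nu$ gives $z_v$, paired with a fixed action, the mass
$$\nu_h=\frac{(1-\gamma)\gamma^{h-1}P_ht_h}{A\kappa}.$$
By (1), $\sum_hA^h\nu_h\le1$. The remaining mass goes to the sink. Only the rewards depend on $v^*$.

**Lemma A.1.** These instances satisfy Assumptions 3.1 and 3.2 with $W=\sqrt H$. Every algorithm has $\mathrm{Gap}\ge\gamma^{k-1}P_k\Delta/4$ on one of them.

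*Proof.* Let $w^\pi_v=Q^\pi(z_v,a)$, which does not depend on $a$. Then $Q^\pi=\phi^\top w^\pi$. The coordinate $w_v^\pi$ vanishes unless $v$ is a prefix of $v^*$, in which case it lies in $[0,\gamma^{k-|v|}]$. Hence $\|w^\pi\|^2\le H$.

Both matrices in Assumption 3.2 are diagonal. For $|v|=h$, the $v$-th entry of $\mathbb E_{d^*}[\phi\phi^\top]$ is at most
$$(1-\gamma)\gamma^{h-1}P_{h-1}t_h^2/A=\kappa\nu_h.$$
This verifies the assumptions.

Consider the *null run*, in which the algorithm faces these dynamics but sees only zero rewards. In an episode started from $\mu_0$, some word fires with probability at most $\theta P_k$. In an episode started from $\nu$, the probability is at most
$$\sum_hA^h\nu_h\,\theta P_k/P_h\le\theta P_k,$$
by (1). At most one word fires per episode. Let $N_v$ count the episodes in which $v$ fires. Then $\sum_v\mathbb EN_v\le\epsilon KA^k/4$. For a uniformly random $v^*$, Markov's inequality gives $\Pr(N_{v^*}>\epsilon K)\le1/4$.

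Let the adversary replace each nonzero reward by zero while its budget lasts. Couple the real run and the null run through the same random choices. They coincide whenever $N_{v^*}\le\epsilon K$.

The optimal value is $V^*=\gamma^{k-1}P_k\Delta$. On instance $v$, any policy has value $V^*$ times the probability that it plays the word $v$, conditional on survival. These probabilities sum to one over $v$. The output of the null run is independent of $v^*$, so its average value is $A^{-k}V^*\le V^*/2$. The real output therefore has average value at most $V^*/2+V^*/4$. ∎

**Proof of Theorem 3.1.**

(a) Take $k=j+1$, all $t_h=1$, $\theta=A^k\epsilon/4$ and $\Delta=\min\{1,\sigma\theta^{1-1/p}\}$. The first expression in (1) is at most $A^j\le\kappa$, and the second condition holds with equality. A Bernoulli($\theta$) variable $X$ satisfies $\mathbb E|X-\theta|^p\le\mathbb E|X-\theta|^2\le\theta$. So every centered reward has $L_p$ norm at most $\Delta\theta^{1/p-1}\le\sigma$, and every mean reward lies in $[0,1]$. Apply Lemma A.1.

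(b) Take $k=1$, $t_1=1$ and $\theta=\Delta=A\epsilon/4$, and apply Lemma A.1.

(c) Here $b=\gamma A$. Let $k$ be the largest integer with
$$\epsilon A^k/4\le k^{-k}b^{-k(k-1)/2}.\tag{2}$$
It exists because $k=1$ qualifies. Take $t_h=b^{-(h-1)}/k$, so that $P_k$ is the right side of (2). Take $\theta=\Delta=\epsilon A^k/(4P_k)$. Then (1) holds and the rewards lie in $\{0,1\}$. Lemma A.1 gives $\mathrm{Gap}\ge\epsilon b^k/16$.

Let $J=k+1$. Since (2) fails at $J$, we have $\ln(1/\epsilon)\le J\ln(AJ)+\frac12J^2\ln b$. Therefore
$$2\ln b\,\ln(1/\epsilon)\le\big(J\ln b+\ln(AJ)\big)^2,$$
and so
$$\exp\sqrt{2\ln b\,\ln(1/\epsilon)}\le AJb^J\le A^2Jb^k.$$
Finally, (2) implies $(k-1)^2\ln b\le2\ln(4/\epsilon)$, which gives $J\le2+\sqrt{2\ln(4/\epsilon)/\ln b}$. ∎

## B Properties of NPG and of the Sampled Returns

**Proof of Lemma 3.1.** The performance difference identity (Kakade and Langford, 2002) states that
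$$V^*(\mu_0)-V^{\pi_t}(\mu_0)=\sum_sm^*(s)\big[Q^{\pi_t}(s,\pi^*)-Q^{\pi_t}(s,\pi_t)\big].$$
The terms with $s\notin D$ vanish. For $s\in D$, replacing $Q^{\pi_t}$ by $F_t$ changes the bracket by at most $2\max_a|F_t-Q^{\pi_t}|$.

At each state, the update is exponential weights with gains in $[0,H]$. For any sequence of such gains (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2),
$$\sum_t\big[F_t(s,\pi^*)-F_t(s,\pi_t)\big]\le\frac{\ln A}\eta+\frac{\eta TH^2}8\le TH\epsilon_0.$$
Sum over $s\in D$ against $m^*$, whose mass is at most $H$, and divide by $T$. ∎

**Lemma B.1.** A clean return $\widehat Q$ from $(s,a)$ under $\pi$ has mean $Q^\pi(s,a)$. Under Assumption 3.3,
$$\|\widehat Q\|_{L_2}\le\sqrt2H+\sigma\sqrt H,\qquad\|\widehat Q\|_{L_p}\le2pH(1+\sigma).$$

*Proof.* The number $N$ of rewards is independent of the infinite trajectory, and $\Pr(N>t)=\gamma^t$ for integers $t\ge0$. This gives the mean.

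Split each reward into its conditional mean and its noise. The means sum to a value in $[0,N]$, and $\mathbb EN^2\le2H^2$. The noises are martingale differences, so their sum has second moment at most $\sigma^2\mathbb EN=\sigma^2H$. This proves the first bound.

Conditioning on $N$ and applying Minkowski's inequality gives $\|\widehat Q\|_{L_p}\le(1+\sigma)\|N\|_{L_p}$. The variable $N$ is stochastically dominated by $1+HE$, where $E$ is standard exponential. Since $\|E\|_{L_p}\le p$, the second bound follows. ∎

**Reduction to Definition 3.2.** Condition on the history before iteration $t$, and draw $n$ independent clean episodes. Let the $i$-th real episode follow the $i$-th clean one until the adversary first intervenes in it.

With either choice of $B$, Lemma B.1 shows that the critic receives a contaminated sample of the required order, with $w^*=w_t^*:=w^{\pi_t}/B$. Every observed covariate is the feature of an actual pair, so $x_i^\top w_t^*\in[0,H/B]\subseteq[0,1/2]$. The corrupted fractions satisfy
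$$\frac1T\sum_t\hat\epsilon_t\le\epsilon.\tag{3}$$
Since $Q^{\pi_t}\in[0,H]\subseteq[-B/2,B/2]$, we also have, at every state-action pair,
$$|F_t-Q^{\pi_t}|\le B\,|f_{w_t}(\phi)-f_{w_t^*}(\phi)|\le B\,|\phi^\top(w_t-w_t^*)|.\tag{4}$$

**Lemma B.2 (Uniform convergence).** Let $\xi_1,\dots,\xi_n$ be i.i.d., with empirical mean $\mathbb E_n$. Let $\psi(\xi)$ be a vector of norm at most $1$. Let $G_\xi:\mathbb R^2\to\mathbb R$ be $L(\xi)$-Lipschitz, with $|G_\xi(0)|\le L(\xi)$. For $R'\ge1$,
$$\mathbb E\sup_{\|v\|,\|v'\|\le R'}\big|(\mathbb E_n-\mathbb E)\,G_\xi(\psi^\top v,\psi^\top v')\big|\le13R'\sqrt{\mathbb EL^2/n}.$$

*Proof.* The term $G_\xi(0)$ contributes at most $\sqrt{\mathbb EL^2/n}$. After subtracting it, the class contains the zero function. The supremum of the absolute value is then at most the sum of the two one-sided suprema. By symmetrization, each of these is at most twice a Rademacher average.

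We use the following inequality of Maurer (2016). Suppose real functions $g_i$ and vector-valued functions $\varphi_i$ on a countable set satisfy $g_i(z)-g_i(z')\le\|\varphi_i(z)-\varphi_i(z')\|$. Then, for independent random signs,
$$\mathbb E\sup_z\sum_i\varsigma_ig_i(z)\le\sqrt2\;\mathbb E\sup_z\sum_{i,j}\varsigma_{ij}\varphi_i(z)_j.$$
Apply it on a countable dense set of pairs $(v,v')$, with $\varphi_i=L(\xi_i)(\psi_i^\top v,\psi_i^\top v')$. The right side is at most $2\sqrt2R'(\sum_iL(\xi_i)^2)^{1/2}$. The total constant is $1+8\sqrt2<13$. ∎

## C Proofs for Section 4

**Proof of Lemma 4.1.** Apply the truncation in line 1 of Algorithm 2 to the clean labels as well. From now on, $y$ denotes a truncated label. It satisfies
$$\mathbb E[y^2\mid x]\le1,\qquad\mathbb Ey^4\le\sqrt n,\qquad|\mathbb E[y\mid x]-f^*(x)|\le n^{-1/4}.$$
Write $e_w=f_w-f^*\in[-1,1]$, and let $\mathbb E_n^\circ$ be the empirical mean over the clean sample.

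*Step 1: the clean sample.* Let $\delta\ge0$ be the smallest number such that the following hold for all $\|w\|\le R$ and all $Z\succeq0$ with $\operatorname{tr}Z\le4R^2$:
$$\mathbb E_n^\circ\big[(y^2-1)\,\mathrm{clip}_{[0,1]}(x^\top Zx)\big]\le\delta,\tag{5}$$
$$\mathbb E_n^\circ[(y^2-1)e_w^2]\le\delta,\qquad\mathbb E_n^\circ[(y-f^*)e_w]\le\delta,\tag{6}$$
$$(\mathbb E_x-\mathbb E_n^\circ)\,e_w^2\le\delta,\qquad(\mathbb E_x-\mathbb E_n^\circ)\big(x^\top(w-w^*)\big)^2\le\delta.\tag{7}$$
The population means of the three functions in (5) and (6) are at most $0$, $0$ and $n^{-1/4}$.

For (5), apply Lemma B.2 with $\psi=xx^\top$ in the Frobenius norm, $R'=4R^2$ and $L=y^2+1$. For the other four functions, apply it with $\psi=x$ and $R'=R$. Their Lipschitz constants in $x^\top w\in[-R,R]$ are at most $2(y^2+1)$, $|y|+1$, $2$ and $4R$. We obtain $\mathbb E\delta=O(R^2n^{-1/4})$. Put $\zeta=\hat\epsilon+\delta$.

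*Step 2: the weights.* Let $c^\circ$ be the indicator of the complement of $\mathcal C$. For $Z\in\mathcal Z$,
$$\sum_i(c_i^\circ y_i^2-1)x_i^\top Zx_i\le\sum_{i\notin\mathcal C}(y_i^2-1)\,\mathrm{clip}_{[0,1]}(x_i^\top Zx_i)\le n\delta+|\mathcal C|.$$
The last step uses (5) and the fact that each omitted clean term is at least $-1$. Thus $\Gamma(c)\le\Gamma(c^\circ)\le2\zeta$. Both terms of $\Gamma$ are nonnegative, so each is at most $2\zeta$.

Let $e=e_{\hat w}$, $e_i=e(x_i)$, $e_i^\circ=e(x_i^\circ)$ and $S=\frac1n\sum_ie_i^2$. The constraints in line 3 give $e_i=x_i^\top(\hat w-w^*)$ and $|e_i|\le1$. Hence $(\hat w-w^*)(\hat w-w^*)^\top\in\mathcal Z$, and
$$\frac1n\sum_i(1-c_i)\le2\zeta,\qquad\frac1n\sum_ic_iy_i^2e_i^2\le S+2\zeta.\tag{8}$$
Also $\mathbb E_n^\circ e^2\le S+\hat\epsilon$, so (6) gives
$$\mathbb E_n^\circ[y^2e^2]\le S+\zeta.\tag{9}$$

*Step 3: least squares.* Since $w^*$ is feasible in line 3, first-order optimality gives $nS\le\sum_i(c_iy_i-f^*(x_i))e_i$. This sum equals
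$$\begin{aligned}&\sum_{i=1}^n(y_i^\circ-f^*(x_i^\circ))e_i^\circ+\sum_{i\in\mathcal C}\big[f^*(x_i^\circ)e_i^\circ-f^*(x_i)e_i\big]\\&\qquad-\sum_{i\in\mathcal C}y_i^\circ e_i^\circ-\sum_{i\notin\mathcal C}(1-c_i)y_ie_i+\sum_{i\in\mathcal C}c_iy_ie_i.\end{aligned}$$
The first two sums are at most $n\delta$ and $n\hat\epsilon$. By Cauchy–Schwarz, (8) and (9), the last three are bounded in absolute value by
$$n\sqrt{\zeta(S+\zeta)},\qquad n\sqrt{2\zeta(S+\zeta)},\qquad n\sqrt{\zeta(S+2\zeta)}.$$
With $X=S+2\zeta$, it follows that
$$X\le3\zeta+(2+\sqrt2)\sqrt{\zeta X}\le9\zeta+X/2.$$
Thus $S\le16\zeta$.

*Step 4: population error.* By (7), $\mathbb E_xe^2\le S+\hat\epsilon+\delta\le17\zeta$. Moreover, $\mathbb E_n^\circ(x^\top(\hat w-w^*))^2\le S+4R^2\hat\epsilon'$, so (7) also gives the second claim. ∎

**Running time.** The function $\Gamma$ is convex on the cube, and evaluating it is a semidefinite program. Line 3 is a convex quadratic program. All feasible sets are polynomially bounded and contain balls of inverse-polynomial radius. Both problems can therefore be solved to additive error $1/n$ in polynomial time.

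This accuracy changes only the constants. The error in line 2 adds $1/n$ to $\zeta$. The objective in line 3 is strongly convex in the vector of predictions, so a feasible $1/n$-minimizer has empirical error at most $2S+2/n$.

**Proof of Theorem 4.1.** Let $g_t=\phi^\top(w_t-w_t^*)$. By Cauchy–Schwarz and Assumption 3.2,
$$\sum_sm^*(s)\max_a|g_t(s,a)|\le H\sqrt{A\,\mathbb E_{d^*}g_t^2}\le H\sqrt{A\kappa\,\mathbb E_\nu g_t^2}.$$
Lemma 3.1, inequality (4) and Jensen's inequality give
$$\mathrm{Gap}\le H^2\epsilon_0+2HB\Big(A\kappa\cdot\frac1T\sum_t\mathbb E\big[\mathbb E_\nu g_t^2\big]\Big)^{1/2}.$$
Under Definition 3.1 the initial pairs are unchanged, so $\hat\epsilon'=0$ in Lemma 4.1. By (3) and the choice of $n$, the average inside the square root is $O(\bar\epsilon)$.

Against a hijacking adversary, $\hat\epsilon'\le\hat\epsilon_t$ and the average is $O(R^2\bar\epsilon)$. Since $BR=\max\{B,W\}$, both bounds follow. ∎

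## D Proof of the Coverage Lemma

Assume that $D$ is nonempty, since otherwise there is nothing to prove. Let $\tau=\min\{t\ge1:s_t\in D\}$. For a bounded function $f$ on $D$ and a stationary policy $\pi$, define
$$(\mathcal P^\pi f)(s,a)=\mathbb E^\pi_{s,a}\big[\gamma^\tau f(s_\tau)\big],$$
where the integrand is zero if $\tau=\infty$. The idea of the next lemma is due to Weisz et al. (2023). We need no bound on the norm of the parameter, because Assumption 3.2 is invariant under scaling.

**Lemma D.1.** The function $\mathcal P^\pi f$ does not depend on $\pi$, and it equals $\phi^\top w$ for some $w\in\mathbb R^d$.

*Proof.* Let $\mathcal L$ be the span of all the functions $Q^\pi$. It consists of linear functions of $\phi$. It is finite-dimensional, and hence closed under pointwise limits. Its members do not depend on the action at states outside $D$.

*Step 1: one policy witnesses all decision states.* Choose policies $\pi^1,\dots,\pi^N$ whose $Q$ functions span $\mathcal L$. For $z$ in the probability simplex, let $\pi_z(\cdot|s)=\sum_iz_i\pi^i(\cdot|s)$.

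The time-$t$ term of the series for $Q^{\pi_z}(s,a)$ is a polynomial in $z$. For complex $z$, its modulus is at most $(\gamma\|z\|_1)^t$. So $Q^{\pi_z}(s,a)$ is analytic on a convex neighborhood of the simplex.

For each $s\in D$, some difference $Q^{\pi_z}(s,a)-Q^{\pi_z}(s,a')$ is nonzero at a vertex. This difference therefore vanishes only on a null subset of the simplex. Since $D$ is countable, there is a policy $\pi^\circ=\pi_z$ for which $Q^{\pi^\circ}(s,\cdot)$ is nonconstant at every $s\in D$.

*Step 2: discounted visit counts lie in $\mathcal L$.* For $s'\in D$, let
$$G_{s'}(s,a)=\mathbb E^{\pi^\circ}_{s,a}\sum_{t\ge1}\gamma^t\mathbf 1\{s_t=s'\}.$$
Choose $a'$ with $Q^{\pi^\circ}(s',a')\ne V^{\pi^\circ}(s')$. Let $\pi'$ play $a'$ at $s'$ and agree with $\pi^\circ$ elsewhere. The performance difference identity gives
$$Q^{\pi^\circ}-Q^{\pi'}=\chi\,G_{s'},\qquad\chi=Q^{\pi'}(s',\pi^\circ)-Q^{\pi'}(s',a').$$
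If $\chi=0$, then $Q^{\pi'}=Q^{\pi^\circ}$, and the choice of $a'$ gives $\chi\ne0$, a contradiction. Hence $G_{s'}\in\mathcal L$. Since $\sum_{s'}G_{s'}\le H$, every combination of the $G_{s'}$ with bounded coefficients converges pointwise and lies in $\mathcal L$.

*Step 3: telescoping.* Let $g=\mathcal P^{\pi^\circ}f$. Let $\tau_1<\tau_2<\cdots$ be the successive times $t\ge1$ with $s_t\in D$. By the strong Markov property,
$$\sum_{s'\in D}\big[f(s')-g(s',\pi^\circ)\big]G_{s'}(s,a)=\sum_{j\ge1}\mathbb E^{\pi^\circ}_{s,a}\big[\gamma^{\tau_j}f(s_{\tau_j})-\gamma^{\tau_{j+1}}f(s_{\tau_{j+1}})\big]=g(s,a).$$
So $g\in\mathcal L$.

Finally, $\mathcal P^\pi f$ is the unique bounded solution of the contraction equation
$$g(s,a)=\gamma\,\mathbb E_{s'\sim P(s,a)}\big[f(s')\mathbf 1\{s'\in D\}+g(s',\pi)\mathbf 1\{s'\notin D\}\big].$$
Our $g$ solves it for $\pi^\circ$, and does not depend on the action outside $D$. It therefore solves it for every $\pi$. ∎

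**Proof of Lemma 5.1.** Write $\mathcal P$ for the common operator in Lemma D.1. Restrict $m$ and $m^*$ to $D$, and write $m(f)=\sum_{s\in D}m(s)f(s)$, with the same notation for other measures. Put
$$C=HA\kappa\ge1,\qquad\tilde b=b/\beta\ge1.$$

*Step 1: three relations.* Let $f\ge0$ be bounded on $D$. Put $g=\mathcal Pf$ and $\bar g(s)=g(s,\pi^*)$. Let $\tau_0=\min\{t\ge0:s_t\in D\}$ and $\iota(f)=\mathbb E_{\mu_0}[\gamma^{\tau_0}f(s_{\tau_0})]$. The measure $\iota$ has mass at most one, and by Lemma D.1 it does not depend on the policy. We claim that
$$m^*(f)=\iota(f)+m^*(\bar g),\tag{10}$$
$$m(f)\ge\iota(f)+\nu(g)+m(\bar g)/\tilde b,\tag{11}$$
$$m^*(\bar g^2)\le C\,\nu(g^2).\tag{12}$$

Identity (10) splits the visits to $D$ into the first visit and the successors of visits.

For (11), split the visits counted by $m$ in the same way. Since $\beta\ge\gamma$, the first visits in its two sums contribute at least $\iota(f)$ and $\nu(g)$. For $\tau\ge1$ we have $\beta^\tau\ge(\beta/\gamma)\gamma^\tau$. So the successor of a visit to $s$ at time $t$ contributes, in conditional expectation, at least
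$$\beta^t\,\frac\beta\gamma\,g(s,\mathrm{unif})\ge\beta^t\,\frac{\beta}{\gamma A}\,\bar g(s)\ge\beta^t\,\bar g(s)/\tilde b.$$
Summing over visits proves (11).

For (12), use $\bar g(s)^2\le\sum_ag(s,a)^2$ to get $m^*(\bar g^2)\le HA\,\mathbb E_{d^*}g^2$. Then apply Assumption 3.2 to the linear function $g$.

*Step 2: the second moment.* Jensen's inequality gives $g^2\le\mathcal P(f^2)$. So (11), applied to $f^2$, gives $\iota(f^2)+\nu(g^2)\le m(f^2)$. By (10), (12) and Cauchy–Schwarz,
$$m^*(f)\le\sqrt{\iota(f^2)}+\sqrt{HC\,\nu(g^2)}\le\sqrt{2HC\,m(f^2)}.$$
For $f=\min\{\rho,N\}$ we have $m(f^2)\le m^*(f)<\infty$, and hence $m^*(f)\le2HC$. Letting $N\to\infty$ yields
$$m(\rho^2)\le2HC.\tag{13}$$

*Step 3: the recursion.* For $\lambda>0$, recall that
$$\Psi(\lambda)=m\big((\rho-\lambda)_+\big)=\sup_{0\le f\le1}\big[m^*(f)-\lambda m(f)\big].$$
We show that
$$\Psi(\lambda)\le\frac C\lambda\,\Psi(\lambda/\tilde b).\tag{14}$$
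For $\lambda<1$, this holds because $\Psi$ is nonincreasing and $C\ge1$.

Let $\lambda\ge1$ and $0\le f\le1$, so that $0\le g\le1$. Put $\hat g=\min\{\bar g,C/\lambda\}$. Then $\hat g\le\bar g\le\hat g+(\lambda/C)\bar g^2$. Using (10) and (11), and then (12) with $g^2\le g$, we get
$$\begin{aligned}m^*(f)-\lambda m(f)&\le m^*(\bar g)-\frac\lambda{\tilde b}m(\bar g)-\lambda\nu(g)\\&\le m^*(\hat g)-\frac\lambda{\tilde b}m(\hat g)+\frac\lambda Cm^*(\bar g^2)-\lambda\nu(g)\\&\le m^*(\hat g)-\frac\lambda{\tilde b}m(\hat g).\end{aligned}$$
Since $0\le\hat g\le C/\lambda$, the last expression is at most $(C/\lambda)\Psi(\lambda/\tilde b)$. This proves (14).

*Step 4: higher moments.* For an integer $j\ge2$, Tonelli's theorem gives
$$I_j:=\int_0^\infty\lambda^{j-2}\Psi(\lambda)\,d\lambda=\frac{m(\rho^j)}{j(j-1)}.$$
By (13), $I_2\le HC$. By (14) and a change of variables, $I_{j+1}\le C\tilde b^{\,j-1}I_j$. Therefore
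$$m(\rho^j)\le j(j-1)\,HC^{j-1}\,\tilde b^{\,(j-1)(j-2)/2}.$$

Write $p=j+\vartheta$ with $0\le\vartheta<1$. Hölder's inequality gives $m(\rho^p)\le m(\rho^j)^{1-\vartheta}m(\rho^{j+1})^\vartheta$. The resulting exponent of $\tilde b$ is $(j-1)(j-2+2\vartheta)/2\le p(p-1)/2$. Hence
$$m(\rho^p)\le p(p+1)\,HC^{p-1}\,\tilde b^{\,p(p-1)/2}.$$
Take $p$-th roots. The lemma follows from $p(p+1)\le3^p$, from $\beta^{-(p-1)}\le(1-1/p)^{-(p-1)}\le e$, and from $3\sqrt e<5$. ∎

## E Proofs for Section 5

**Proof of Lemma 5.2.** The function $h$ is $(2\omega)^{-1}$-Lipschitz and satisfies $|h(z)|\le\frac12|z|^{q-1}$. In particular $|u|\le1/2$, so $\ell_{w,w'}\in[-9/8,1]$. Contamination therefore changes the empirical mean of any $\ell_{w,w'}$ by at most $3\hat\epsilon$.

As a function of $(x^\top w,x^\top w')$, the test $\ell_{w,w'}$ vanishes at the origin and is $O((1+|y|)/\omega)$-Lipschitz. By Lemma B.2, the deviation on the clean sample,
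$$\delta_0=\sup_{\|w\|,\|w'\|\le R}|(\mathbb E_n^\circ-\mathbb E)\ell_{w,w'}|,$$
satisfies $\mathbb E\delta_0=O(Rn^{-1/4})$.

Young's inequality gives $|z-\mathrm{clip}_{[-1,1]}(z)|\le|z|^p/p$. Minkowski's inequality gives $\mathbb E[|y-f_w|^p\mid x]\le1$. Together they imply
$$u(f^*-f_w)-\frac2p|u|^p\le\mathbb E[\ell_{w,w'}\mid x]\le u(f^*-f_w).\tag{15}$$
The upper bound shows that $\mathbb E\ell_{w^*,w'}\le0$ for all $w'$.

For the lower bound, take $w'=w^*$ and write $e=f^*-f_w$, so that $u=h(e)$. Since $(q-1)p=q$ and $p\ge2$, we have $\frac2p|u|^p\le\frac14|e|^q$. If $|e|\ge\omega$, then $ue=\frac12|e|^q$. Otherwise, $ue\ge0\ge\frac12(|e|^q-\omega)$. So (15) gives
$$\mathbb E\ell_{w,w^*}\ge\tfrac14\mathbb E_x|f_w-f^*|^q-\tfrac\omega2\qquad\text{for all }w.$$

Let $\mathbb E_n$ be the observed empirical mean. The definition of $\hat w$ now yields
$$\begin{aligned}\tfrac14\mathbb E_x|f_{\hat w}-f^*|^q-\tfrac\omega2&\le\mathbb E_n\ell_{\hat w,w^*}+3\hat\epsilon+\delta_0\\&\le\max_{w'}\mathbb E_n\ell_{w^*,w'}+3\hat\epsilon+\delta_0\\&\le6\hat\epsilon+2\delta_0.\end{aligned}$$
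Take $\delta=8\delta_0+2\omega$. ∎

**Proof of Theorem 5.1.** Let $\mu$ be the law of the clean sampler's output. Every visit counted by $m$ is followed by a uniform action, so
$$\mu(s,a)\ge\frac{1-\beta}{2A}\,m(s)\ge\frac{m(s)}{2ApH}.$$
Let $e_t=f_{w_t}(\phi)-f_{w_t^*}(\phi)$. Lemma 5.2, inequality (3) and the choice of $n$ give
$$\frac1T\sum_t\mathbb E\big[\mathbb E_\mu|e_t|^q\big]=O(\bar\epsilon).\tag{16}$$

Let $q'=p'/(p'-1)\ge q$. Since $|e_t|\le1$, we have $|e_t|^{q'}\le|e_t|^q$. Lemma 5.1 applies with exponent $p'$, because $\beta\ge1-1/p'$. By Hölder's inequality,
$$\begin{aligned}\sum_{s\in D}m^*(s)\max_a|e_t(s,a)|&\le\Big(\sum_{s\in D}m(s)\rho(s)^{p'}\Big)^{1/p'}\Big(\sum_{s\in D}m(s)\sum_a|e_t(s,a)|^{q'}\Big)^{1/q'}\\&\le5H\,b^{(p'-1)/2}\big(2pHA^2\kappa\;\mathbb E_\mu|e_t|^q\big)^{1/q'}.\end{aligned}$$
Combining this with Lemma 3.1, (4), Jensen's inequality and (16), we obtain
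$$\mathrm{Gap}\le H^2\epsilon_0+O\Big(B\,pH^2\,b^{(p'-1)/2}(A^2\kappa\bar\epsilon)^{1/q'}\Big).$$
The second term dominates, and $B=4pH(1+\sigma)$.

When $p=2$, the first bound of Lemma 4.1 also yields (16). This proves Remark 5.2. ∎

**Proof of Corollary 5.1.** Rewards in $[0,1]$ satisfy Assumption 3.3 with $\sigma=1$ for every $p$. If $\bar\epsilon\ge A^{-2}$, the claim follows from $\mathrm{Gap}\le H$.

Otherwise, $L=\ln(1/\bar\epsilon)$ satisfies $2\ln b\le L\le p$. Take
$$p'=\min\big\{p,\sqrt{2L/\ln b}\big\}\in[2,p],$$
with $p'=p$ when $b=1$. Then $\frac12p'\ln b\le\sqrt{L\ln b/2}$ and $L/p'\le1+\sqrt{L\ln b/2}$. Hence
$$b^{(p'-1)/2}\,\bar\epsilon^{\,-1/p'}\le\exp\big(1+\sqrt{2L\ln b}\big).$$
Substituting this into Theorem 5.1, together with $(A^2\kappa)^{1-1/p'}\le A^2\kappa$, proves the corollary. ∎
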